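# A short proof of the guarantees for sequential monitoring of network changes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Network Sequential Monitoring algorithm of Chen, Okhrin and Wang raises an alarm once successive estimates of a projection direction agree. Its false alarm and delay guarantees were derived from the theory of a convex relaxation of the sparse singular vector problem. We prove them from first principles, using a union bound, a comparison of the volumes of two balls and the definition of a singular vector. The proof covers Gaussian data with arbitrary spatial correlation as well as sub-Gaussian linear processes, and it lowers the delay constant from $2^{15/2}\approx181$ to $40$. The original statements need three amendments, and we give a counterexample to each unamended version.

*Keywords:* Change point, network, CUSUM, soft-thresholding, detection delay

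## 1 Introduction

A network observed over time can be recorded as a stream of long vectors, whose coordinates are edge weights or node degrees. Monitoring the network then amounts to detecting a shift in a few coordinates of the mean. Sequential detection in a single series goes back at least to Page (1954), and retrospective methods in high dimensions include those of Cho and Fryzlewicz (2015), Jirak (2015) and Wang and Samworth (2018). Chen, Okhrin and Wang (2021), henceforth COW, turned the last of these into the Network Sequential Monitoring (NSM) algorithm. Their main result is a pair of guarantees on false alarms and on detection delay, stated for Gaussian data (their Theorems 1 and 2) and for dependent sub-Gaussian data (their Theorem 3).

The central step of their argument is imported from the proof of Proposition 1 of Wang and Samworth (2018). That work identifies the normalized soft-thresholded CUSUM matrix, by duality, as the solution of a penalized convex program. It controls the solution by generalizing the curvature lemma of Vu et al. (2013), converts the matrix error into an angle, and estimates the signal by comparison with integrals. COW also use a maximal inequality for Gaussian CUSUM statistics, a Beta tail bound (Marchal and Arbel, 2017) and an autocovariance calculation. Related angle bounds appear in Cai and Wang (2021) for group sparsity and in Gao and Wang (2022, Proposition 3) for regression, both in retrospective problems. We know of no other proof of the sequential guarantees.

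This paper gives a proof that needs none of these tools. Thresholding at the noise level erases every row without a change and leaves a bounded error in the other rows. The thresholded matrix therefore maps the unit ball into a thin tube around the direction of change. A leading left singular vector points along a longest vector of this image, and a long vector in a thin tube is nearly parallel to its axis.

The individual devices are known, and our contribution is to show that they suffice. We keep COW's plan of working on one event on which all noise CUSUMs are small. The rank-one form of the signal is from Wang and Samworth (2018). The entrywise treatment of thresholding is classical (Donoho and Johnstone, 1994; Bickel and Levina, 2008), and the tube argument is an elementary rank-one form of the perturbation bound of Wedin (1972). The volume comparison follows Ball (1997) and Tkocz (2012), and the moment generating function bound follows Vershynin (2018, Proposition 2.5.2). Each is proved where it is used.

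Taken literally, the statements in COW's accepted manuscript fail in three respects.

1. The false alarm bound needs dimension $p\ge2$.
2. The leading term of the delay bound must be replaced by $1$ when it is smaller than $1$.
3. For linear processes, $|\sum_\ell\beta_\ell|\le B$ is not enough. The condition $\sum_\ell|\beta_\ell|\le B$, which is the same for coefficients of one sign, is enough.

With these amendments we prove all three theorems, for the same algorithm and tuning parameters and with a smaller delay constant.

Section 2 sets out the model, the algorithm and the theorems. Section 3 gives the counterexamples, and Section 4 concludes. The proofs are in Section 5 and depend only on the definitions in Section 2.

## 2 Online change detection and its guarantees

### 2.1 Description of the model

We observe $X_t=\mu_t+W_t\in\mathbb R^p$ for $t=1,2,\ldots$, where $W_t$ is centered noise. Either there is *no change*, meaning that $\mu_t$ is constant, or there is a *change at* $\tau\in\mathbb N$, meaning that

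$$\mu_t=\begin{cases}\mu^{(1)}&t\le\tau,\\ \mu^{(2)}&t>\tau,\end{cases}\qquad \theta:=\mu^{(1)}-\mu^{(2)},\qquad \|\theta\|_0\le s,\qquad \|\theta\|_2\ge\eta>0. \tag{1}$$

Here $\|\theta\|_0$ counts nonzero coordinates. For matrices, $\|\cdot\|_\infty$ is the largest absolute entry, $\|\cdot\|_{\rm op}$ the operator norm and $\|\cdot\|_{\rm F}$ the Frobenius norm. We write $\mathcal C$ for the set of positive semidefinite $p\times p$ matrices with unit diagonal.

### 2.2 The detection algorithm

The NSM algorithm takes thresholds $\lambda_t$ and tail lengths $b_t$. Let $U_1,U_2,\ldots$ be uniform on the unit sphere of $\mathbb R^p$, independent of each other and of the data. Set $\hat v^{(1)}=U_1$, and for each $t\ge2$ proceed as follows.

1. Form the $p\times(t-1)$ CUSUM matrix
$$T^{(t)}_{j,k}=\sqrt{\frac{k(t-k)}{t}}\left(\frac1k\sum_{r=1}^kX_{r,j}-\frac1{t-k}\sum_{r=k+1}^tX_{r,j}\right).$$
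2. Apply $x\mapsto\operatorname{sgn}(x)\max\{|x|-\lambda_t,0\}$ to every entry, and call the result $S^{(t)}$.
3. If $S^{(t)}\ne0$, let $\hat v^{(t)}$ be a leading left singular vector of $S^{(t)}$. Otherwise let $\hat v^{(t)}=U_t$.
4. Put $A^{(t)}=\sin\angle(\hat v^{(t)},\hat v^{(t-1)})$.

The alarm time is

$$\hat\tau=\inf\{t>b_t: A^{(i)}<1/2\text{ for all }t-b_t<i\le t\},$$

where $t>b_t$ ensures that all the angles involved are defined. Throughout, we fix $\alpha\in(0,1/2]$ and use COW's tail lengths

$$b_t=\left\lceil\frac8p\log\frac{2t^2}{\alpha}\right\rceil.$$

We write $E^{(t)}$ for the CUSUM matrix of the noise $W_1,\ldots,W_t$.

### 2.3 Theoretical guarantee

In the next two theorems, the $W_t$ are independent $N_p(0,\Sigma)$ vectors with $\Sigma\in\mathcal C$, and $\lambda_t=2\sqrt{\log(t^2p/\alpha)}$. The first theorem controls false alarms over an infinite horizon.

**Theorem 1.** *If $p\ge2$ and there is no change, then $\mathbb P(\hat\tau<\infty)\le\alpha$.*

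The second bounds the delay. Define

$$d=\left\lceil\frac{40\lambda_{2\tau}\sqrt{s\tau}}{\eta}\right\rceil,\qquad D=\frac{2^{15/2}\lambda_{2\tau}\sqrt{s\tau}}{\eta}.$$

**Theorem 2.** *Assume (1). If $\tau\ge d+b_{2\tau}$, then*

$$\mathbb P(\hat\tau-\tau\le d+b_{2\tau})\ge1-\alpha. \tag{2}$$

*In particular, if $\tau\ge D+b_{2\tau}$, then*

$$\mathbb P\big(\hat\tau-\tau\le\max\{D,1\}+b_{2\tau}\big)\ge1-\alpha. \tag{3}$$

For $D\ge1$, the second assertion is exactly COW's Theorem 2.

### 2.4 Extension to dependent sub-Gaussian data

Let $\|Y\|_{\psi_2}=\inf\{c>0:\mathbb Ee^{Y^2/c^2}\le2\}$ be the usual sub-Gaussian norm.

**Theorem 3.** *Let $B,C>0$, and let $(\xi_t)_{t\in\mathbb Z}$ be independent centered random vectors with covariance $\Sigma\in\mathcal C$ and $\|\xi_{t,j}\|_{\psi_2}\le C$ for all $t,j$. Let $W_t=\sum_{\ell\ge0}\beta_\ell\xi_{t-\ell}$, with square-summable coefficients. Suppose that $\sum_\ell|\beta_\ell|\le B$ or, more generally, that*

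$$\operatorname{Var}\big(E^{(t)}_{j,k}\big)\le B^2\quad\text{for all }t,j,k. \tag{4}$$

*Then Theorems 1 and 2 hold for this noise with $\lambda_t=3BC\sqrt{\log(t^3p/\alpha)}$.*

Thus the unspecified universal constant in COW's threshold $KBC\sqrt{\log(t^3p/\alpha)}$ can be taken to be $K=3$. Their argument also passes through (4), so Theorem 3 covers every process for which that step is valid.

## 3 Counterexamples to the unamended statements

The examples use inequalities (6) and (7) from Section 5. We take $\alpha=0.1$, so that $b_t=1$ whenever $t\le4$ and $p\ge50$.

### 3.1 One-dimensional data

If $p=1$, every $A^{(t)}$ is zero. Since $b_t$ grows only logarithmically, a false alarm is certain.

### 3.2 Very large changes

In the Gaussian model take $p=50$, $\tau=2$ and $\eta$ so large that $D<1$. Then $\tau\ge D+b_{2\tau}$, and (3) with $D$ in place of $\max\{D,1\}$ would give $\mathbb P(\hat\tau\le3)\ge0.9$.

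By (6), however, $\hat v^{(2)}=U_2$ outside an event of probability at most $0.05$. Since $U_2$ is independent of $\hat v^{(1)}$ and $\hat v^{(3)}$, (7) gives

$$\mathbb P(\hat\tau\le3)\le0.05+2e^{-50/8}<0.06.$$

### 3.3 Cancelling coefficients

Let $p\ge50$ and $W_t=\xi_t-\xi_{t-4}$, with Gaussian innovations and $C=2$. Then $W_1,\ldots,W_4$ are independent $N_p(0,2\Sigma)$ vectors. The condition $|\sum_\ell\beta_\ell|\le B$ holds for every $B>0$. Whatever the value of $K$, the thresholds $\lambda_2,\lambda_3,\lambda_4$ tend to zero as $B\downarrow0$. Both guarantees then fail.

*False alarms.* Suppose that there is no change and that every entry of $\Sigma$ is $1$. The rows of $T^{(t)}$ coincide. With probability tending to one as $B\downarrow0$, both $\hat v^{(2)}$ and $\hat v^{(3)}$ are parallel to $(1,\ldots,1)^\top$, and so $\hat\tau\le3$.

*Delay.* Take $\Sigma=I_p$, $\tau=2$ and $s=1$, and choose $\|\theta\|_2=\eta$ so that $D=1$. The claimed bound is $\mathbb P(\hat\tau\le4)\ge0.9$. As $B\downarrow0$ we have $\theta\to0$, so $S^{(t)}\to E^{(t)}=WH_t$ for $t=2,3,4$. Here $W=(W_1,\ldots,W_4)$, and $H_t$ is the $4\times(t-1)$ matrix of CUSUM weights.

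The matrix $H_tH_t^\top$ has trace $t-1$ and has $t/2$ as an eigenvalue, which is therefore simple and largest. For $t=2,3,4$ the corresponding eigenvectors are

$$(1,-1,0,0)^\top,\qquad(1,0,-1,0)^\top,\qquad(3,1,-1,-3)^\top.$$

The sines of their successive angles are $\sqrt3/2$ and $\sqrt{3/5}$, both above $1/2$. Since $W^\top W/(2p)\to I_4$ in probability, $A^{(3)}$ and $A^{(4)}$ converge in probability to these values as first $B\downarrow0$ and then $p\to\infty$. Also $\mathbb P(A^{(2)}<1/2)\le e^{-p/8}$, by (7) applied to $U_1$. Hence $\mathbb P(\hat\tau\le4)$ can be made arbitrarily small.

## 4 Conclusion

The guarantees for the NSM algorithm follow from a tail bound for a single CUSUM statistic and elementary Euclidean geometry. The thresholding rule enters through two properties only: it sends $[-\lambda_t,\lambda_t]$ to zero, and it moves no number by more than $\lambda_t$. The theorems therefore hold for hard thresholding too. The convex analysis of Wang and Samworth (2018) remains useful for their nuclear-norm estimator, which has no closed form and is not the subject of COW's theorems.

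## 5 Proof of theoretical results

Each noise CUSUM has the form $E^{(t)}_{j,k}=\sum_{r=1}^ta_rW_{r,j}$, where

$$\sum_{r=1}^ta_r^2=\frac{k(t-k)}t\left(\frac1k+\frac1{t-k}\right)=1.$$

In the Gaussian model it is standard normal, so the tail bound $2e^{-\lambda_t^2/2}$ reads

$$\mathbb P\big(|E^{(t)}_{j,k}|>\lambda_t\big)\le2\left(\frac{\alpha}{t^2p}\right)^2. \tag{5}$$

The next two proofs use nothing about the noise or the thresholds except (5) and the fact that $\lambda_t$ is positive and nondecreasing. Let $\Omega$ be the event that $\|E^{(t)}\|_\infty\le\lambda_t$ for all $t\ge2$. Since $E^{(t)}$ has fewer than $pt$ entries and $\alpha\le1/2$,

$$\mathbb P(\Omega^{\rm c})\le\sum_{t\ge2}\frac{2\alpha^2}{pt^3}\le\sum_{t\ge2}\frac{\alpha}{2t^2}\le\frac\alpha2. \tag{6}$$

**Proof of Theorem 1.** Fix a unit vector $x$. Let $Y$ be uniform in the unit ball, so that $U=Y/\|Y\|_2$ is uniform on the sphere. If $\langle U,x\rangle>\sqrt3/2$, then

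$$\|Y-x/\sqrt3\|_2^2\le\|Y\|_2^2-\|Y\|_2+1/3\le1/3.$$

Thus $Y$ lies in a fixed ball of radius $3^{-1/2}$, an event of probability at most $3^{-p/2}$. Applying this to $x$ and $-x$, and using $p\ge2$, we get

$$\mathbb P\big(\sin\angle(U,x)<1/2\big)\le2\cdot3^{-p/2}\le(2/3)^{p/2}\le e^{-p/8}. \tag{7}$$

With no change we have $T^{(t)}=E^{(t)}$, so on $\Omega$ every $\hat v^{(t)}$ equals $U_t$. An alarm at time $t$ then requires $\sin\angle(U_i,U_{i-1})<1/2$ for all $t-b_t<i\le t$. By (7) and successive conditioning, this event has probability at most $e^{-pb_t/8}\le\alpha/(2t^2)$. Summing over $t\ge2$ and adding (6) gives $\mathbb P(\hat\tau<\infty)\le\alpha$. □

**Proof of Theorem 2.** Work on $\Omega$, fix $t$ with $\tau+d\le t\le2\tau$, and put $\varepsilon=\lambda_{2\tau}\sqrt{8s\tau}$. By linearity, $T^{(t)}=\theta\gamma^\top+E^{(t)}$, where $\gamma$ is the CUSUM vector of the sequence $\mathbf 1\{r\le\tau\}$. For $k\le\tau$,

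$$\gamma_k=(t-\tau)\sqrt{\frac{k}{t(t-k)}}\ge\frac{d\sqrt k}{2\tau}.$$

Summing squares over $k\le\tau$ gives $\|\gamma\|_2^2\ge d^2/8$, and hence $\|\theta\gamma^\top\|_{\rm op}\ge\eta d/\sqrt8\ge5\varepsilon$.

Write $S^{(t)}=\theta\gamma^\top+R$. If $\theta_j=0$, thresholding erases row $j$ of $T^{(t)}$, so row $j$ of $R$ is zero. The remaining entries of $R$ number at most $2s\tau$. Each is at most $2\lambda_t$ in absolute value, since the noise and the thresholding each contribute at most $\lambda_t$. Therefore

$$\|R\|_{\rm op}\le\|R\|_{\rm F}\le\varepsilon,\qquad\|S^{(t)}\|_{\rm op}\ge5\varepsilon-\varepsilon=4\varepsilon.$$

In particular $S^{(t)}\ne0$, so $\hat v^{(t)}$ is a leading left singular vector. If $w$ is the corresponding unit right singular vector, then

$$\|S^{(t)}\|_{\rm op}\,\hat v^{(t)}=S^{(t)}w=(\gamma^\top w)\,\theta+Rw.$$

The component of $\hat v^{(t)}$ orthogonal to $\theta$ thus has length at most $\varepsilon/(4\varepsilon)=1/4$.

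Two unit vectors with this property have absolute inner product at least $15/16-1/16>\sqrt3/2$. Hence $A^{(i)}<1/2$ whenever $\tau+d<i\le2\tau$. The time $n=\tau+d+b_{2\tau}$ satisfies $n\le2\tau$ and $b_n\le b_{2\tau}$, so $\hat\tau\le n$ on $\Omega$. Together with (6), this proves (2).

For (3), note that $d\le\lceil D/2\rceil\le\max\{D,1\}$. If the integer $\tau-b_{2\tau}$ is at least $D>0$, then it is at least $\max\{D,1\}\ge d$, and (2) applies. □

**Proof of Theorem 3.** It suffices to verify (5). Extend the weights $a_r$ by zero to all $r\in\mathbb Z$. Then

$$E^{(t)}_{j,k}=\sum_{i\in\mathbb Z}c_i\xi_{i,j},\qquad c_i=\sum_{\ell\ge0}\beta_\ell a_{i+\ell},$$

and its variance is $\|c\|_2^2$. Every shift of $a$ is a unit vector, so the triangle inequality gives $\|c\|_2\le\sum_\ell|\beta_\ell|$. Under either hypothesis, therefore, $\|c\|_2\le B$.

The variable $Y=\xi_{i,j}/C$ is centered and has $\mathbb Ee^{Y^2}\le2$. For $|u|\le1$, the inequality $e^x\le x+e^{x^2}$ and Jensen's inequality give $\mathbb Ee^{uY}\le2^{u^2}$. For $|u|>1$, the inequality $uY\le u^2/4+Y^2$ gives $\mathbb Ee^{uY}\le2e^{u^2/4}$. In both cases $\mathbb Ee^{uY}\le e^{u^2}$.

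By independence, and Fatou's lemma for the infinite sum, $\mathbb E\exp(uE^{(t)}_{j,k})\le\exp(u^2B^2C^2)$ for all real $u$. Markov's inequality with $u=\pm\lambda_t/(2B^2C^2)$ yields

$$\mathbb P\big(|E^{(t)}_{j,k}|>\lambda_t\big)\le2\exp\left(-\frac{\lambda_t^2}{4B^2C^2}\right)=2\left(\frac\alpha{t^3p}\right)^{9/4}\le2\left(\frac\alpha{t^2p}\right)^2,$$

which is (5). □
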